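# Blind Network Interdiction with Observed Endpoints - Nearly Tight Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract—** An attacker that does not know a network's topology may still see which nodes are trying to communicate. We ask how long it needs to do as well as the omniscient attacker, which knows the current route of every flow. We assume that the network has $n$ nodes, that flows follow unique shortest paths under unknown link weights, and that the attacker sees each flow's endpoints and, without noise, whether it was delivered. We show that the learning time is $n^{5/2}$ up to logarithmic factors, whereas general bandit bounds give $n^3$. When one node is attacked per epoch and the flows change arbitrarily, the minimax regret over $T\ge n$ epochs is $\tilde\Theta(\min\{T,\,n^{5/4}\sqrt T,\,n^3\})$. When each epoch carries one flow that must be stopped at a relay, and there are at most $m\ge 2n$ links, the minimax number of escaped flows is $\tilde\Theta(\min\{T,\,nm,\,n^{5/2}\})$. The strategies are information-theoretic and are not claimed to be computationally efficient.

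***Keywords*—Networks, interdiction, shortest paths, betweenness, blind, contextual bandits, list learning.**

## I. Introduction

Network interdiction is classically posed on a known graph [2]. Amuru, Buehrer and van der Schaar [1] introduced a blind version, in which the attacker picks a node in each epoch and learns from the number of flows stopped. When the flows change at every epoch, their learners find a node that is good on average, but stay a constant distance per epoch behind the omniscient attacker. They also give the attacker the active sources and destinations as context. The resulting regret bound is $O(T^{(2n+1)/(2n+2)})$, and in their simulations this attacker performs close to a random one. They explain this by noting that the endpoints do not reveal the path between them.

All the paths, however, come from one metric. What is learned about some flows therefore constrains flows that have never been seen. In this paper we ask how much this helps: *how long does an attacker that sees the endpoints need in order to match the omniscient attacker?* To isolate this question, we let the attacker read the source-destination pairs and the individual acknowledgements without noise. This is more information than in [1].

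General results give the following baseline. There are $2^{\Theta(n^2)}$ systems of unique shortest paths on $n$ nodes [5]. Treating each as an expert gives regret $O(n^{3/2}\sqrt T)$ [6], which is nontrivial only after $n^3$ epochs. The general mistake bounds for bandit classification [7], [8] are likewise of order $n^3$ up to logarithms. Other work on learning a network gives the learner more. In [3] the interdictor observes the evader's path. In [4] the learner chooses the endpoints of its betweenness queries, and $O(n^2)$ queries reconstruct an unweighted graph. Here the victim chooses the endpoints. We are not aware of earlier bounds for this setting beyond the general ones.

Under the assumptions above, our contributions are the following.

1) We determine the minimax regret against the omniscient attacker up to logarithmic factors, for every horizon $T\ge n$ (Theorem 1). The upper bound holds for any number of flows and any network diameter.
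2) For a single flow with protected endpoints, we determine the number of escaped flows up to logarithmic factors, for sparse and dense networks (Theorem 2).
3) We show that the relays of all short routes can be confined to lists of about $k$ candidates by a description of about $n^2/\sqrt k$ bits (Lemma 2).

The third result explains the exponent. With lists of length $k$, one bit costs about $k$ attacks, and $k\cdot n^2/\sqrt k$ is largest at $k=n$.

Several of our tools have earlier sources. Lemma 1 adapts the signature argument of Cizma and Linial [5], who credit Graham, Yao and Yao [9]. Lemma 2 is a container statement in the sense of [12], [13], proved by the covering method of list sample compression [10]. Lists of decreasing size are used for bandit PAC learning in [11]. Hitting long paths with random nodes goes back at least to [14], and the entropy and minimax arguments follow [15], [16]. The exponent $5/2$ also appears in Fredman's comparison bound for shortest paths [17], in a different model.

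Section II gives the model and Section III states the results. Section IV proves the upper bounds, Section V proves the lower bounds, and Section VI concludes.

## II. System Model and Problem Formulation

### A. Victim Network Model

The network is a connected undirected graph on $V=\{1,\dots,n\}$ with positive link weights and unique shortest paths. This includes hop-count routing in which ties are broken by a small perturbation of the weights. The *route* $P(s,d)$ is the set of nodes on the shortest path from $s$ to $d$, including $s$ and $d$. Its other nodes are *relays*. The *routing* $\rho$ is the collection of all routes. It is determined by its next-hop table, so there are at most $n^{n^2}$ routings. Uniqueness gives

$$v\in P(s,d)\iff \mathrm{dist}(s,v)+\mathrm{dist}(v,d)=\mathrm{dist}(s,d),\tag{1}$$

$$u\in P(s,d)\implies P(s,d)=P(s,u)\cup P(d,u).\tag{2}$$

### B. Flow Model

The routing is fixed. In each epoch $t=1,\dots,T$ the victim chooses a nonempty set of flows, that is, of pairs $(s,d)$ with $s\ne d$. This choice may depend on the routing and on all earlier epochs. The random flows of [1] are a special case.

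### C. Attack Model

The attacker knows $n$ and $T$, but not the links or their weights. In each epoch it sees the flows, attacks one node $v_t$, and learns which flows were stopped, namely those whose route contains $v_t$. Let $f_t(v)$ be the fraction of the current flows whose route contains $v$. The regret is

$$R(T)=\mathbf E\sum_{t=1}^T\Big[\max_{v}f_t(v)-f_t(v_t)\Big].$$

Let $R^*(n,T)$ be the smallest worst-case regret of a randomized attacker.

A lone flow can always be stopped at an endpoint. In the *single-flow problem* we therefore protect the endpoints, as the definition of betweenness centrality does. Each epoch has one flow, whose route has at least one relay, and the attacker must choose a node other than $s$ and $d$. Let $M^*(n,m,T)$ be the minimax expected number of flows that escape, when the network is known to have at most $m$ links.

## III. Benchmark Strategies and Learning Rates

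### A. Benchmark strategies

The omniscient attacker maximizes $f_t$. A simple blind strategy is *elimination*. Let $f_t^+(v)$ be the fraction of current flows that have never been seen to survive an attack on $v$, and attack a maximizer of $f^+_t$. Since $f_t^+\ge f_t$, the regret of the epoch is at most $f_t^+(v_t)-f_t(v_t)\le1$. This is positive only when a new triple $(s,v,d)$ is ruled out. Hence

$$R^*(n,T)\le\min\{T,n^3\}.\tag{3}$$

### B. Learning rates in blind scenarios

Below, $c$ and $C$ are positive absolute constants and $n$ is sufficiently large.

**Theorem 1.** *In the model of Section II, for all $T\ge n$,*

$$c\min\{T,\;n^{5/4}\sqrt T,\;n^3\}\le R^*(n,T)\le\min\{T,\;Cn^{5/4}\sqrt T\ln^8n,\;n^3\}.$$

*The lower bound needs only two flows per epoch, with four distinct endpoints.*

**Theorem 2.** *In the single-flow problem, for all $m\ge2n$ and $T\ge1$,*

$$c\min\{T,\;nm,\;n^{5/2}\}\le M^*(n,m,T)\le\min\{T,\;Cnm\ln n,\;Cn^{5/2}\ln^{15}n\}.$$

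In both lower bounds the flows are fixed in advance, and each one follows its unique fewest-hop path.

**Remark 1.** *Regret $\delta$ per epoch is reached after $\tilde O(n^{5/2}/\delta^2)$ epochs, and a small constant $\delta$ requires $\Omega(n^{5/2})$ epochs. By Theorem 2, extra links stop making the single-flow problem harder, up to logarithms, once the average degree reaches $\sqrt n$. The powers of $\ln n$ have not been optimized.*

## IV. Blind Strategies and Performance Analysis

Let $\ell=\lceil C_0\ln n\rceil$, where $C_0$ is a sufficiently large absolute constant. Entropies are in nats.

### A. Counting relay patterns

Fix nonempty sets $A,B,X\subseteq V$, and put $\alpha=|A||X|$ and $\beta=|B||X|$. A *query* is a triple $(s,d,Y)$ with $s\in A$, $d\in B$ and $Y\subseteq X$. Given queries $(s_j,d_j,Y_j)$ for $j=1,\dots,L$, call $(v_1,\dots,v_L)$ a *pattern* if some routing satisfies $P(s_j,d_j)\cap Y_j=\{v_j\}$ for every $j$.

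**Lemma 1.** *Any $L$ queries have at most $[e^2(1+\alpha/L)(1+\beta/L)]^L$ patterns.*

*Proof:* We show that the multisets $\{(s_j,v_j)\}_j$ and $\{(v_j,d_j)\}_j$ determine the pattern. Let $v$ and $v'$ be patterns with the same multisets, and measure distances in a network that realizes $v$. Then

$$\sum_j[\mathrm{dist}(s_j,v'_j)+\mathrm{dist}(v'_j,d_j)]=\sum_j[\mathrm{dist}(s_j,v_j)+\mathrm{dist}(v_j,d_j)]=\sum_j\mathrm{dist}(s_j,d_j).$$

Every triangle inequality on the left is therefore tight. By (1), $v'_j\in P(s_j,d_j)\cap Y_j=\{v_j\}$. The number of pairs of multisets is at most $\binom{\alpha+L}{L}\binom{\beta+L}{L}$, and $\binom{x}{L}\le(ex/L)^L$. ∎

### B. Short lists of candidate relays

**Lemma 2.** *Let $1\le r\le k\le n$ be integers. There is a family $\mathcal Z$ of maps $z$ from $A\times B$ to subsets of $X$ such that $|z(s,d)|\le\ell^2k$,*

$$k\ln|\mathcal Z|\le\ell^3\big(\sqrt{\alpha\beta rk}+(\alpha+\beta)r+nk\big),\tag{4}$$

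*and the following holds. For every routing, some $z\in\mathcal Z$ satisfies $P(s,d)\cap X\subseteq z(s,d)$ for all $(s,d)\in A\times B$ with $|P(s,d)\cap X|\le r$.*

*Proof:* Put $L=\lceil\sqrt{\alpha\beta r/k}+(\alpha+\beta)r/k\rceil$ and $\kappa=23k/r$. Then $(1+\alpha/L)(1+\beta/L)\le3k/r$, so any $L$ queries have at most $\kappa^L$ patterns.

Fix a routing. We must cover the triples $(s,v,d)$ with $v\in P(s,d)\cap X$ and $|P(s,d)\cap X|\le r$. We do so in rounds. Let $D\neq\emptyset$ be the set of triples still uncovered.

Color $X$ at random with $2r$ colors. Call a triple *isolated* if no other node of $P(s,d)\cap X$ has the color of $v$. This has probability at least $1/2$, so we can fix a coloring that isolates at least half of $D$. An isolated triple gives a query $(s,d,Y)$, where $Y$ is the color class of $v$, and its true answer is $v$. Let $Q$ be the set of these queries, one for each isolated triple of $D$.

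Take $x_1,\dots,x_L\in Q$ with true answers $v_1,\dots,v_L$. Among the patterns of this sequence that begin with $v_1,\dots,v_{j-1}$, let $q_j(v)$ be the fraction whose next entry is $v$. The product $\prod_jq_j(v_j)$ is the reciprocal of the number of patterns, so it is at least $\kappa^{-L}$. Hence at most $L\ln\kappa/\ln(2\kappa)$ indices have $q_j(v_j)<1/(2\kappa)$. At least $L/\log_2(2\kappa)$ indices remain.

Now average over independent uniform $x_1,\dots,x_L\in Q$. There are an index $j$ and fixed queries $(x_i)_{i\ne j}$ such that $q_j(v_j)\ge1/(2\kappa)$ for at least a $1/\log_2(2\kappa)$ fraction of the choices $x_j\in Q$.

Record the coloring, the index $j$, the queries $(x_i)_{i\ne j}$ and the answers $v_1,\dots,v_{j-1}$. This takes $O((L+n)\ln n)$ bits. For any pair and any color class, insert the corresponding query in position $j$. The record alone then defines the list $\{v:q_j(v)\ge1/(2\kappa)\}$, which we take to be empty if no pattern has the recorded beginning. The list has at most $2\kappa$ nodes. The union over the $2r$ colors gives at most $92k$ nodes for each pair.

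These lists cover at least a $1/(2\log_2(46n))$ fraction of $D$. Since $|D|\le n^3$, all triples are covered after $O(\ln^2n)$ rounds. Let $\mathcal Z$ consist of all unions of the lists defined by that many records. ∎

### C. Handling long routes

Lemma 2 weakens as $r$ grows. To compensate, we split a long route at a node from a small set, which reduces $\beta$.

Let $w=\lceil\sqrt n\rceil$. Partition $V$ into nonempty blocks $X_0=\{1,\dots,w\}$ and $X_i=\{2^{i-1}w+1,\dots,2^iw\}\cap V$ for $1\le i\le I$. Then $2^I\le2\sqrt n$, and $|X_i|\le2^i\sqrt n$ for $i\ge1$.

For a route $P$, let $J(P)$ be the index of the first block that it meets. A routing is *regular* if every route with $J(P)=j\ge1$ satisfies

$$|P\cap X_i|\le\ell\,2^{i-j}\quad\text{for all }i\ge j.\tag{5}$$

Such a route has at most $\ell2^I\le2\ell\sqrt n$ nodes.

**Lemma 3.** *A uniformly random relabeling of the nodes makes any given routing regular with probability at least $1-n^{-5}$.*

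*Proof:* Fix $P$ and $1\le j\le i\le I$. If $|P|2^{j-1}w/n\ge\ell/2$, then $P$ avoids the first $2^{j-1}w$ labels with probability at most $e^{-\ell/2}$. Otherwise $|P\cap X_i|$ is hypergeometric with mean at most $\ell2^{i-j}/2$. The Chernoff bound, which holds for sampling without replacement [19], shows that (5) fails with probability at most $e^{-\ell/6}$. Take a union bound over the at most $n^2I^2$ choices. ∎

We attach the following summaries to each routing.

- $Z_0$ consists of the shortest-path trees rooted in $X_0$. It has at most $n^{wn}$ values.
- For $1\le i\le I$ and each power of two $k$ with $\ell2^i\le k\le|X_i|$, let $Z_{i,k}=(z_0,z_1,\dots,z_i)$. These maps are given by Lemma 2 with this $k$ and with $A=V$, $X=X_i$. For $z_0$ we take $B=V$ and $r=\ell$. For $z_j$ with $j\ge1$ we take $B=X_j$ and $r=\ell2^{i-j}$.

For $z_0$ we have $\alpha=\beta\le2^in^{3/2}$ and $k\le n$. For $z_j$ we have $\beta\le\alpha\le2^in^{3/2}$, $\beta\le2^{i+j}n$ and $k\le2^i\sqrt n$, so $\alpha\beta rk\le\ell2^{4i}n^3$. Since $2^i\le2\sqrt n$, the bracket in (4) is at most $5\ell2^in^2$ in both cases. Under any distribution on routings, therefore,

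$$k\,H(Z_{i,k})\le\ell^52^in^2.\tag{6}$$

For a distribution $\mu$ on regular routings, let $U$ count the triples $(s,v,d)$ with $v\in X_0$ and $0<\mu(v\in P(s,d))<1$. Define the potential

$$\Psi(\mu)=U+\sqrt n\,H(\rho)+n\,H(Z_0)+\sum_{i,k}\frac{k\sqrt n}{2^i}\,H(Z_{i,k}).$$

The sum has at most $\ell^2/2$ terms, so (6) gives

$$0\le\Psi\le\ell^7n^{5/2}.\tag{7}$$

Conditioning on an observation never increases any term of $\Psi$ in expectation. Each entropy falls, in expectation, by its mutual information with the observation.

### D. Finding an informative attack

Fix a flow $(s,d)$ and write $P=P(s,d)$. Define

$$h(v)=\mu(v\in P),\qquad\hat P=\{v:h(v)>1/2\},\qquad\varepsilon=\mu(P\ne\hat P).$$

The *gain* of $v$ is the expected decrease of $\Psi$ on learning whether $v\in P$.

**Lemma 4.** *If $\varepsilon>0$, some node $v$ with $0<h(v)<1$ has gain at least $\varepsilon/\ell^8$.*

*Proof:* Let $b(v)=\min\{h(v),1-h(v)\}$, so that $\sum_vb(v)\ge\varepsilon$. If $P$ is a function of a variable $Z$, the test of $v$ reduces $H(Z)$ by the binary entropy of $h(v)$, which is at least $b(v)$.

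*Step 1: three easy cases.*

- If $0<h(v)<1$ for some $v\in X_0$, testing $v$ reduces $U$ by at least one.
- If $h(u)=1$ for some $u\in X_0$, then $P$ is a function of $Z_0$ by (2). A node with $b(v)\ge\varepsilon/n$ has gain at least $\varepsilon$.
- If $b(v)\ge\varepsilon/(\ell^8\sqrt n)$ for some $v$, the term $\sqrt nH(\rho)$ supplies the gain.

We may thus assume that $h=0$ on $X_0$ and that

$$b(v)<\varepsilon/(\ell^8\sqrt n)\quad\text{for all }v.\tag{8}$$

Then $|P|\le2\ell\sqrt n$ almost surely, so $|\hat P|\le4\ell\sqrt n$. By (8), $\mu(\hat P\not\subseteq P)\le\varepsilon/2$. Hence $P$ strictly contains $\hat P$ with probability at least $\varepsilon/2$.

*Step 2: choosing a block.* The set $\hat P$ contains $s$, so it has a least node $u$. Say $u\in X_j$, where $j\ge1$. Write $J=J(P)$, and let $\mathcal E$ be the event that $u\in P$ and $J=j$. Call $v\in P\setminus\hat P$ *explained* if $\mathcal E$ occurs or $v\in X_J$. Let $g(v)$ be the probability that $v$ is explained, and put

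$$S_i=\sum_{v\in X_i}g(v),\qquad W=\max_{1\le i\le I}S_i/2^i.$$

If $u\in P$ and $\mathcal E$ fails, then $J<j$. In that case $X_J$ is disjoint from $\hat P$, so $P\cap X_J$ is a nonempty set of explained nodes. This has two consequences.

First, $\mu(u\in P,\,J=j')\le S_{j'}$ for every $j'<j$. Second, there is an explained node whenever $P$ strictly contains $\hat P$. Thus $\sum_iS_i\ge\varepsilon/2$, and since $\sum_i2^i\le4\sqrt n$,

$$W\ge\varepsilon/(8\sqrt n).\tag{9}$$

Fix an index $i$ that attains $W$, and let $S=S_i=2^iW$. An unexplained node of $(P\setminus\hat P)\cap X_i$ can occur in two ways.

- If $u\notin P$, there are at most $\ell2^i$ such nodes by (5). This event has probability $b(u)\le W$, by (8) and (9).
- If $u\in P$ and $J=j'<j$, there are at most $\ell2^{i-j'}$ such nodes. This event has probability at most $2^{j'}W$.

Each of these at most $I+1$ events contributes at most $\ell S$ to the expected number of unexplained nodes. Therefore

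$$\sum_{v\in X_i\setminus\hat P}h(v)\le S+(I+1)\ell S\le\ell^2S.\tag{10}$$

*Step 3: choosing a list size.* Discard from $X_i\setminus\hat P$ the nodes with $g(v)<h(v)/(4\ell^2)$ or $g(v)<S/(4n)$. By (10), the remaining nodes have total $g$-value at least $S/2$. Their values lie in $[S/(4n),S]$, and so in at most $\ell$ dyadic ranges. The heaviest range gives a set $G\subseteq X_i\setminus\hat P$ and a number $\gamma>0$ such that, for all $v\in G$,

$$\gamma\le g(v)\le2\gamma,\qquad h(v)\le8\ell^2\gamma,\qquad\gamma|G|\ge\frac S{4\ell}\ge\frac{2^i\varepsilon}{32\ell\sqrt n}.\tag{11}$$

On $G$ we have $\gamma\le h(v)=b(v)$. So (8) and (11) give $|G|\ge2\ell^62^i$.

Let $k$ be the largest power of two not exceeding $|G|/\ell^5$. Then $\ell2^i\le k\le|X_i|$, so $Z_{i,k}$ is defined. Put

$$\Lambda=z_0(s,d)\cup z_j(s,u)\cup z_j(d,u),$$

omitting the last two sets if $j>i$. Since $s,d,u$ are fixed, $\Lambda$ is a function of $Z_{i,k}$. Its size is at most $3\ell^2k\le3|G|/\ell^3$.

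The set $\Lambda$ contains every explained node of $X_i$. Indeed, if $J=i$, then $|P\cap X_i|\le\ell$ and $z_0$ covers $P\cap X_i$. If $\mathcal E$ occurs and $j\le i$, then by (2) and (5) the route is the union of $P(s,u)$ and $P(d,u)$, each with at most $\ell2^{i-j}$ nodes in $X_i$, and $z_j$ covers both. If $\mathcal E$ occurs and $j>i$, the route misses $X_i$.

*Step 4: choosing the node.* By averaging, some $v\in G$ has $\mu(v\in\Lambda)\le3/\ell^3$. For this node,

$$p:=\mu(v\in\Lambda,\ v\in P)\ge\gamma,\qquad p':=\mu(v\in\Lambda)\,h(v)\le24\gamma/\ell\le\gamma/e^2.$$

The mutual information of the indicators of $v\in\Lambda$ and $v\in P$ is a sum of four nonnegative terms of the form $x\ln(x/y)-x+y$. Here $x$ is a joint probability and $y$ is the product of its marginals. The term with $(x,y)=(p,p')$ is at least $p\ge\gamma$.

Testing $v$ therefore reduces $H(Z_{i,k})$ by at least $\gamma$. By (11), its gain is at least

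$$\frac{k\sqrt n}{2^i}\,\gamma\ge\frac{\gamma|G|\sqrt n}{2\ell^52^i}\ge\frac{\varepsilon}{64\ell^6}\ge\frac\varepsilon{\ell^8}.\qquad∎$$

### E. Learning strategies

For fixed $n$ and $T$, both sides have finitely many deterministic strategies. A victim strategy is a routing together with a rule for choosing flows. By von Neumann's minimax theorem, it suffices to give a good attacker for each prior on victim strategies.

Given a prior, Lemma 3 provides a labeling under which the routing is regular with probability at least $1-n^{-5}$. The attacker uses this labeling and conditions its prior on regularity. Let $\mu_t$ be its posterior on routings after seeing the flows of epoch $t$. The other acknowledgements and the next set of flows are further observations, which cannot increase $\Psi$ in expectation. By (7), under the conditioned prior, the expected gains of all tests sum to at most $\ell^7n^{5/2}$.

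*Proof of Theorem 1 (upper bound):* By (3), we may assume $\ell^{15}n^{5/2}<T\le n^4$. Irregular routings then contribute at most $Tn^{-5}\le1$. Put $\eta=(\ell^{15}n^{5/2}/T)^{1/2}$. In each epoch the attacker acts as follows.

- With probability $\eta$ it *explores*. It picks a current flow uniformly and attacks the node given by Lemma 4, or any node if $\varepsilon=0$.
- Otherwise it *exploits*. It attacks a node that lies in the largest number of the predicted routes $\hat P$.

Let $\bar\varepsilon_t$ be the average of $\varepsilon$ over the current flows. Exploration reduces $\Psi$ by at least $\eta\bar\varepsilon_t/\ell^8$ in expectation, so

$$\mathbf E\sum_t\bar\varepsilon_t\le\ell^{15}n^{5/2}/\eta.$$

At every node, the predicted value of $f_t$ differs from the true value by at most the fraction of mispredicted routes. Exploitation therefore has expected regret at most $2\bar\varepsilon_t$. In total,

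$$R(T)\le\eta T+2\ell^{15}n^{5/2}/\eta+1=3\ell^{15/2}n^{5/4}\sqrt T+1.\qquad∎$$

*Proof of Theorem 2 (upper bound):* If $\varepsilon\ge1/2$, attack the node given by Lemma 4. It is not an endpoint because $h(v)<1$, and its gain is at least $1/(2\ell^8)$.

If $\varepsilon<1/2$, then $\hat P$ is a possible route, so it contains a relay $v$. Attack $v$. The flow escapes with probability $b(v)$, and the gain is at least $b(v)$.

In both cases the escape probability is at most $2\ell^8$ times the gain. So at most $2\ell^{15}n^{5/2}$ flows escape in expectation under the conditioned prior.

This attacker never repeats a failed triple $(s,v,d)$. If it sees something that is impossible under its conditioned prior, it continues with any rule that has the same property. At most $n^3$ flows can then escape, so irregular routings add at most one to the bound.

For the bound in $m$, note that a routing is determined by the links and by the number of routes that use each link. Indeed, suppose two networks share these data. Under the weights of the first, the two systems of paths have the same total length. So every path of the second system is shortest in the first network, and the systems coincide. It follows that $H(\rho)\le m\ln(n^4+1)$.

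Now repeat the argument with the unconditioned prior and the potential $nH(\rho)$. In place of Lemma 4, use a node with $b(v)\ge\varepsilon/n$, whose gain is at least $\varepsilon$. At most $2nm\ln(n^4+1)$ flows escape in expectation. ∎

## V. Limitations in Blind Scenarios

We use random networks and flows that are chosen in advance, so it suffices to consider deterministic attackers. All links have unit weight, with a small perturbation to break ties between paths that the flows do not use.

Let $A,B,M$ be disjoint sets of $N$ nodes, and let $\mathcal H$ be a set of pairs in $A\times B$, viewed as a bipartite graph. A map $\chi:\mathcal H\to M$ is a *strong coloring* if distinct pairs of the same color neither share an endpoint nor are joined by a pair of $\mathcal H$. For each $(s,d)\in\mathcal H$, link both $s$ and $d$ to $\chi(s,d)$. Then $\chi(s,d)$ is the only common neighbor of $s$ and $d$ in $M$. If $\mathcal H$ has maximum degree at most $\Delta$, a pair conflicts with at most $2\Delta^2$ others.

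### A. A single flow

*Proof of Theorem 2 (lower bound):* Put $N=\lfloor n/3\rfloor$ and

$$\Delta=\big\lfloor\min\{\sqrt N/2,\ (m-n)/(2N)\}\big\rfloor\ge1.$$

Fix a $\Delta$-regular $\mathcal H$. Since $2\Delta^2\le N/2$, strong colorings exist, and we choose one uniformly at random. Join the nodes outside $A\cup B$ in a path. The network is connected and has at most $2N\Delta+n\le m$ links. Each $(s,d)\in\mathcal H$ has route $\{s,\chi(s,d),d\}$.

Present the pairs of $\mathcal H$ one after another, each for $\lfloor N/4\rfloor$ epochs. Fix a pair and condition on all the other colors. These determine all earlier feedback, and they leave $\chi(s,d)$ uniform on at least $N/2$ nodes. With probability at least $1/2$, every attack on this pair fails.

The expected number of escapes is thus at least $\frac12\min\{T,\ N\Delta\lfloor N/4\rfloor\}$. This is $\Omega(\min\{T,nm,n^{5/2}\})$. ∎

### B. Two flows

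With two flows, the attacker can stop one of them at an endpoint but learns nothing by doing so. Searching for a shared relay gives up this reward, as in apple tasting [18].

*Proof of Theorem 1 (lower bound):* Put $N=\lfloor(n-2)/5\rfloor$. Besides $A,B,M$, take copies $A',B'$ of $A,B$ and two hubs. One hub is linked to $B\cup B'$. The other is linked to every node outside $B\cup B'$. The hubs connect the network and create no two-hop path from $A$ to $B$ or from $A'$ to $B'$. Define

$$\Delta=\lfloor\sqrt N/8\rfloor,\quad L=\lfloor N\Delta/8\rfloor,\quad K=\max\big\{2N,\ \lceil\sqrt{TN/L}\,\rceil\big\},\quad\lambda=N/K\le\tfrac12,$$

$$Q=\big\lfloor\min\{T/K,\ L/(2\lambda),\ N^2/2\}\big\rfloor.$$

There are $Q$ phases of $K$ epochs, and any remaining epochs repeat the last flows. Each phase presents a new pair $(s,d)\in A\times B$ together with its copy $(s',d')$. We build $\mathcal H$ and a strong coloring phase by phase. We keep $|\mathcal H|\le L$, and we keep all degrees and all color classes of size at most $\Delta$.

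At the start of a phase, choose an unused pair whose endpoints have $\mathcal H$-degree below $\Delta$ and no common neighbor in $M$. Such a pair exists for the following reasons.

- At most $N^2/2$ pairs have been used.
- At most $2NL/\Delta\le N^2/4$ pairs have an endpoint of degree $\Delta$.
- At most $\Delta L\le N^2/512$ pairs have a common neighbor in $M$.

Call a color *admissible* if it has been used fewer than $\Delta$ times and appears on no pair that conflicts with $(s,d)$. At least $N-N/8-2\Delta^2\ge N/2$ colors are admissible.

The phase is *live* if $|\mathcal H|<L$. A live phase is *relayed* with probability $\lambda$. In that case we add $(s,d)$ to $\mathcal H$ with a uniform admissible color $v$, and link $v$ to $s,d,s',d'$. The coloring stays strong: $v$ is admissible, and the new pair joins no two old pairs of one color because $s$ and $d$ had no common neighbor in $M$. In all other cases the phase is *direct*, and we add the links $sd$ and $s'd'$.

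Direct links create no two-hop path from $A$ to $B$ or from $A'$ to $B'$. So in the final network both flows of a relayed phase pass through its color, and both flows of a direct phase use one link. In particular, later phases do not affect earlier feedback.

Condition on the choices made before a live phase. Let $\tau$ be the number of attacks outside $\{s,d,s',d'\}$ that the attacker makes if this phase is direct.

- Suppose $\tau\ge N/4$. In the direct case each of these attacks has regret $1/2$. The expected regret of the phase is at least $(1-\lambda)N/8\ge N/16$.
- Suppose $\tau<N/4$. In the relayed case, with probability at least $1/2$, the relay is none of these $\tau$ nodes. The feedback is then the same as in the direct case throughout, and the attacker stops at most one of the two flows in each epoch. The expected regret is at least $\lambda K/4=N/4$.

The expected number of relayed phases is at most $\lambda Q\le L/2$. By Markov's inequality, each phase is live with probability at least $1/2$. Regret is nonnegative in every epoch, so $R(T)\ge QN/32$.

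If $T\le4NL$, then $K=2N$ and $Q=\Omega(T/N)$. Otherwise $Q=\Omega(\min\{\sqrt{TL/N},N^2\})$. Since $NL=\Theta(n^{5/2})$, the theorem follows. ∎

**Remark 2.** *The upper bounds fail if ties between shortest paths may be broken arbitrarily. Link all of $M$ to all of $A\cup B\cup A'\cup B'$. Route each pair $(s,d)$ and its copy through a uniform node of $M$, chosen independently for different pairs. All these routes have the fewest possible hops. Presenting each pair for $\lfloor N/4\rfloor$ epochs forces $\Omega(\min\{T,n^3\})$ escapes in the single-flow problem, and the same order of regret with two flows.*

## VI. Conclusions

We studied a blind attacker that sees the endpoints and the noiseless acknowledgements of flows routed on unique shortest paths. Up to logarithmic factors, (a) it needs $n^{5/2}$ epochs in the worst case to approach the omniscient attacker, (b) its minimax regret is $\min\{T,n^{5/4}\sqrt T,n^3\}$ for $T\ge n$, and (c) over a long horizon it lets $n\min\{m,n^{3/2}\}$ single flows escape. The saving over $n^3$ comes from the common metric behind the routes and disappears under arbitrary tie-breaking.

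The lower bounds also hold when only the number of stopped flows is observed. It remains open whether the upper bound of Theorem 1 holds with that weaker feedback or with noise, and whether these rates can be reached in polynomial time.
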